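# Meta-Learning with and without Pruning: Worst-Case Generalization of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning the initialization has been proposed as a remedy for overfitting in gradient-based meta-learning. Its justification, due to Tian et al., is a uniform generalization bound $\tilde O(\sqrt{k/M})$ for $k$-sparse initializations and $M$ training tasks. We ask how far this bound can be improved for linear classifiers, where a norm bound $R\ge1$ would ordinarily make sparsity unnecessary. The answer depends on the support size $n$ and on the sum $\tau$ of the inner step sizes. Assume normalized features, step size at most one, a smooth convex Lipschitz loss with bounded moments, and $M\ge R^2n^{4/3}$. Then dense initializations have generalization gap $\tilde O(R/\sqrt M)$ as long as $\tau\le n^{2/3}$. Beyond this threshold their worst-case gap is $R\sqrt{\min\{n,\tau^3/n^2\}/M}$, up to $n^{o(1)}$ and logarithmic factors. For $\tau\ge n$ and $n\le k\le\min\{R^2n,M\}$, in high dimension and with a clipped query loss, the rate $\sqrt{k/M}$ is itself optimal up to such factors. The lower bounds are asymptotic in $n$. They use the smoothed hinge loss and identically distributed support and query sets, on which the inner loop decodes a Reed–Muller code stored in the initialization.

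## 1 Introduction

Gradient-based meta-learning [1,2] uses a collection of training tasks to choose an initialization, from which a new task is learned by gradient descent. Tian et al. [3] distinguish two ways in which this can overfit. The adapted model may overfit its support set (*inner-task overfitting*), and the initialization may overfit the training tasks (*meta-overfitting*). They address the second by pruning. For one inner step and bounded, Lipschitz, smooth losses, they prove that all $k$-sparse initializations in a bounded domain have generalization gap $\tilde O(\sqrt{k/M})$.

**Challenge and motivation.** This bound shows a benefit of pruning only if the number of nonzero weights really governs meta-overfitting. For linear classifiers there is good reason to doubt that it does. Without adaptation, weights of norm at most $R$ generalize at rate $R/\sqrt M$, however many are nonzero. Gradient descent on a smooth convex loss is non-expansive, so it cannot magnify a change in the initialization. One might therefore expect that $k$ can always be replaced by $R^2$.

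**Our contribution.** We show that this expectation is correct for short inner loops and false for long ones. In the normalized setting of Section 3, and up to $n^{o(1)}$ and logarithmic factors, we prove the following.

- For $M\ge R^2n^{4/3}$, the sparsity level $k$ can be replaced by $R^2\min\{n,\,1+\tau^3/n^2\}$. For dense initializations this is optimal at every $\tau\ge n^{2/3}$.
- For $\tau\ge n$ and $k\ge n$, in high dimension and with a clipped query loss, the optimal replacement is $\min\{k,R^2n\}$. Thus pruning improves the worst case exactly when $k\ll R^2n$.
- In the latter regime, every meta-learner whose output has norm at most $R$ needs $\min\{k,R^2n\}$ tasks to bring its excess risk below a certain level $n^{-o(1)}$.

The proofs also link the two kinds of overfitting. The term $\tau^3/n^2$ is $\tau$ times the square of the inner-task overfitting level $\tau/n$. In our construction, the inner loop reads one bit from the initialization, and that bit affects the query loss because the support set has been memorized.

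## 2 Related Work

**Generalization in meta-learning.** Fallah et al. [4] prove stability bounds for one-step MAML with strongly convex losses. Huang et al. [5] give matching upper and lower bounds for one-step MAML in linear regression, where adaptation is affine in the initialization. Denevi et al. [6] and Khodak et al. [7] obtain dimension-free guarantees for convex tasks through convex surrogates. Their bounds contain a within-task term that does not vanish as $M$ grows. Sharma [8] bounds the pseudo-dimension of learning an initialization for multi-step gradient descent, with a dependence on the dimension. We know of no earlier lower bound showing that the number of tasks needed for a norm-bounded linear classifier grows with the length of a non-expansive inner loop.

**Norm constraints and codes.** Norm constraints can fail to give dimension-free uniform convergence for general convex losses [9], one-hidden-layer networks [10] and vector-valued predictors [11]. Our predictor is scalar and linear, and our loss is fixed. The closest idea is due to Briët, Dvir and Gopi [12], who show that the decoders of a locally decodable code are smooth functions whose averages converge slowly in supremum norm. We use this idea with the classical line decoder of Reed–Muller codes [13]. The new step is to realize the decoder by gradient descent on a randomly sampled support set.

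**Stability.** Our upper bounds use the stability of gradient descent [14], the second-moment argument of [15,16] applied to gradients (see also [17]), and a localized covering argument in the manner of [18].

## 3 Main Results

### 3.1 Problem Setup

We consider 2-way $K$-shot classification and put $n=2K$. A task $T$ first draws two class distributions. It then draws $K$ support and $K$ query examples from each class, independently. The model is
$$f_\theta(x)=f_0(x)+\langle\theta,\phi(x)\rangle,\qquad \theta\in\mathbb R^p,\quad \|\phi(x)\|\le1 .$$
This covers a linear head on a frozen backbone, as well as a linearized network. The loss $\ell(\cdot,y)$ is nonnegative, convex and 1-Lipschitz, with a 1-Lipschitz derivative. Its averages over the support and query sets are $\mathcal L^s_T$ and $\mathcal L^q_T$.

The lower bounds use the *smoothed hinge loss*
$$\ell(f,y)=h(1-yf),\qquad h(0)=0,\quad h'(x)=\min\{1,x_+\}.$$
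Thus $h(x)=x_+^2/2$ for $x\le1$.

**Notation.** We write $x_+=\max\{x,0\}$, $[m]=\{1,\dots,m\}$ and $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$. The letter $C$ denotes absolute constants. We set
$$\omega_n=\exp\sqrt{\log n\,\log\log n}=n^{o(1)}.$$

### 3.2 Meta-Learning with Sparsity and Norm Constraints

Let $A_T(\theta)$ be the result of $J$ gradient steps on $\mathcal L_T^s$ from $\theta$, with step size $\eta\in(0,1]$, and put $\tau=\eta J$. For i.i.d. training tasks $S=\{T_i\}_{i=1}^M$, define
$$F_T(\theta)=\mathcal L_T^q(A_T(\theta)),\qquad \mathcal R(\theta)=\mathbb E F_T(\theta),\qquad \mathcal R_S(\theta)=\frac1M\sum_{i=1}^MF_{T_i}(\theta).$$
As in the formulation of [3], which has $J=1$, only the initialization is constrained. For $R\ge1$ we study
$$\Gamma=\mathbb E\sup_{\theta\in\Theta_{k,R}}|\mathcal R(\theta)-\mathcal R_S(\theta)|,\qquad \Theta_{k,R}=\{\theta:\|\theta\|_0\le k,\ \|\theta\|\le R\}.$$
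In place of a pointwise bound on the loss, we only assume that for some $B\ge1$,
$$\sup_{\|\theta\|\le R}\mathbb E\,\mathcal L_T^s(\theta)\le B,\qquad \mathbb EF_T(0)^2\le B^2. \tag{1}$$

### 3.3 Generalization Analysis

Our first result depends on neither $k$ nor $p$.

**Theorem 1.** *Assume (1), and let $\varepsilon=R\log^{3/2}(eM)/\sqrt M$. Then*

*(a)* $\displaystyle \Gamma\le\frac{B+8R\sqrt{1+\min\{\tau,4n\}}}{\sqrt M}$;

*(b)* $\displaystyle \Gamma\le\frac B{\sqrt M}+C\varepsilon\sqrt{B+\frac{\tau^3}{n^2}}+C\varepsilon^2(1+\tau)$.

For one inner step, part (a) gives $O((B+R)/\sqrt M)$, so these models need no sparsity. Our main result shows that longer inner loops behave differently.

**Theorem 2.** *Let $n$ be even and larger than an absolute constant. Assume $\tau\ge n^{2/3}$, $k\ge n$ and $p\ge k+R^2n^4$, and put*
$$\gamma=\min\{1,\tau/n\},\qquad d=\min\{k,\,R^2n/\gamma\}.$$
*The following hold for the smoothed hinge loss, with task distributions that satisfy (1) with $B=1$.*

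*(a) There is a task distribution such that, for every $M$,*
$$\Gamma\ge\omega_n^{-40}\,\gamma^2\min\{1,\sqrt{d/M}\}.$$

*(b) Let $M\le\omega_n^{-40}d$. For every possibly randomized meta-learner with output $\|\hat\theta\|\le R$, sparse or not, there is a task distribution such that*
$$\mathbb E\,\mathcal R(\hat\theta)-\min_{\theta\in\Theta_{k,R}}\mathcal R(\theta)\ge\omega_n^{-40}\gamma^2 .$$

Theorems 1(a) and 2 remain valid when the query loss is clipped to $\min\{\ell,1\}$. This permits a direct comparison with the bounded-loss result of [3]. Let $\Gamma^*$ be the supremum of $\Gamma$ over the models, losses and task distributions above with $B=1$.

**Corollary 1.** *Let $\approx$ denote equality up to a factor $\omega_n^{C}$ and the logarithmic factors indicated, for large even $n$.*

*(i) Without pruning. Let $k=p\ge3R^2n^4$ and $M\ge R^2n^{4/3}$. Up to powers of $\log M$, we have $\Gamma^*=O(R/\sqrt M)$ for $\tau\le n^{2/3}$, and*
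$$\Gamma^*\approx R\sqrt{\frac{\min\{n,\tau^3/n^2\}}M}\qquad\text{for }\tau\ge n^{2/3}.$$

*(ii) With pruning. Let $\tau\ge n$, $k\ge n$ and $p\ge k+R^2n^4$, and clip the query loss. Up to powers of $\log(pM)$,*
$$\Gamma^*\approx\min\left\{1,\sqrt{\frac{\min\{k,R^2n\}}M}\right\}.$$

**Remark 1.** The lower bounds determine exponents. We have not optimized the power of $\omega_n$, and the bounds say nothing at practical values of $n$. We do not claim matching bounds for $\tau<n^{2/3}$, or for $n^{2/3}\le\tau<n$ with $k<R^2n^2/\tau$.

## 4 Construction

We now build the tasks for Theorem 2. Here and in Appendix A.2, $n$ is large, and $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$, uniformly in all other parameters.

### 4.1 Storing a Code in the Initialization

Fix a prime $q\in[\omega_n,2\omega_n]$. Then $\log n=o(q)$, and every fixed power of $q$ is $n^{o(1)}$. Let $D=q^r$ be the largest power of $q$ not exceeding $n\gamma/q$, and set
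$$L=\frac{D-1}{q-1},\qquad m=\left\lfloor\min\left\{\frac kD,\frac{R^2}{\gamma^2}\right\}\right\rfloor\ge1,\qquad \alpha=\frac R{q\sqrt{mD}} .$$
We have $D>n\gamma/q^2$ and $D/q\le L\le\min\{\tau,n\}/q$.

Divide the first $mD$ coordinates into $m$ *blocks*, each indexed by $\mathbb F_q^r$. The remaining coordinates, at least $R^2n^4$ in number, form the *pool*.

The polynomials of total degree at most $q-2$ form a space of functions on $\mathbb F_q^r$ of dimension
$$\binom{r+q-2}r\ge\frac D{(2r)^r}\ge\frac Dq,$$
where we used $r\le\sqrt{\log n/\log\log n}$. Choose a set $\mathcal I\subseteq\mathbb F_q^r$ of that size on which their values can be prescribed freely. The index set $\mathcal A=[m]\times\mathcal I$ has size
$$d_0\ge mD/q\ge d/(2q^3). \tag{2}$$

Let $\sigma\in\{\pm1\}^{\mathcal A}$. In block $i$, take the polynomial with value $-\sigma_{(i,x)}$ at each $x\in\mathcal I$. Represent its values by integers in $\{0,\dots,q-1\}$ and multiply them by $\alpha$. With zeros on the pool, this defines $\theta_\sigma\in\Theta_{k,R}$.

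For $a=(i,x)\in\mathcal A$, take the $L$ lines through $x$ in block $i$ and remove $x$ from each. These disjoint sets are the *lines of $a$*. For such a line $\Lambda$, put $s_\Lambda(\theta)=\alpha^{-1}\langle\theta,\mathbf 1_\Lambda\rangle$. A polynomial of degree at most $q-2$ sums to zero on every full line. Hence $s_\Lambda(\theta_\sigma)$ is an integer in $[0,q^2)$ congruent to $\sigma_a$ modulo $q$.

This residue can be read off with hinge functions. Let $\chi(s)=\pm1$ for integers $0\le s<q^2$ with $s\equiv\pm1\pmod q$, and let $\chi(s)=0$ otherwise. Put $\beta_j=\chi(j-1)-2\chi(j)+\chi(j+1)$, so that $|\beta_j|\le4$. On the nonnegative integers, $\chi(s)=\sum_{j=1}^{q^2}\beta_j(j-s)_+$, since both sides vanish for $s\ge q^2$ and have the same second differences. Therefore
$$\sum_{j=1}^{q^2}\beta_j\,(j-s_\Lambda(\theta_\sigma))_+=\sigma_a\qquad\text{for every line }\Lambda\text{ of }a. \tag{3}$$

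### 4.2 Tasks That Read the Code

Set
$$\rho=\frac\gamma{q^{12}},\qquad I=\frac\rho{q^{11}},\qquad \delta^2=\frac1{n\rho},\qquad \nu=\frac1{q^3\rho},\qquad \lambda^2=\frac{4\rho^2}{q^6\tau}.$$
Substitution, with $D\le qL$, $m\le R^2/\gamma^2$ and $\gamma\ge n^{-1/3}$, gives
$$\tau\lambda^2\nu=4q^2I,\qquad \frac{\tau q\lambda^2}{L\alpha^2}\le4q^{-26},\qquad \delta^2\tau\ge q^{12},\qquad \delta\le q^6n^{-1/3}. \tag{4}$$

We describe an example by a pair $(c,\psi)$, whose loss is $h(c-\langle\theta,\psi\rangle)$. In class $y\in\{\pm1\}$ it is realized by an input with $f_0(x)=y(1-c)$ and $\phi(x)=y\psi$. Both classes use the same law of $(c,\psi)$.

A task with *identity* $(a,\xi)\in\mathcal A\times\{\pm1\}$ first draws two distinct pool coordinates uniformly. Call their basis vectors $e_v$ and $e_u$. Each example then independently has one of four equally likely types.

| Type | $c$ | $\psi$ |
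|---|---|---|
| 1 | $1/2$ | $\frac12(e_v+\delta e_u+e_{\rm noise})$ |
| 2 | $1/2$ | $\frac12(-e_v+\delta e_u)$ |
| 3 | $1/2$ | $\frac12\delta e_u$ |
| 4 | $\lambda j$ | $\lambda(\alpha^{-1}\mathbf 1_\Lambda+\xi\nu\beta_je_v)$ |

Each type-1 example draws its noise coordinate uniformly from the rest of the pool. Each type-4 example draws a line $\Lambda$ of $a$ and an index $j\in[q^2]$, uniformly and independently. By (4) and $L\le\tau$, every example has $c\in[0,1]$ and $\|\psi\|\le1$.

Write $v$ and $u$ for the weights on $e_v$ and $e_u$. The inner loop has two phases, which Lemmas 4 and 5 make precise.

**Memorization phase.** Types 1 and 2 pull $v$ in opposite directions, so their loss decreases only slowly, through $u$. Meanwhile each type-1 support example gains a margin of order $\rho$ from its own noise coordinate. By the end of the phase, the support examples of both types have zero loss on an interval of values of $v$. Type-1 query examples have fresh noise coordinates, and their loss has slope of order $\rho$ there.

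**Decoding phase.** Now $v$ moves freely under the type-4 examples. By (3), when the initialization is $\theta_\sigma$, they displace it by about $\xi\sigma_aI$. This changes the query loss by an amount of order $\rho I$, with sign $-\xi\sigma_a$.

## 5 Conclusion

For linear classifiers with smooth convex losses and sufficiently many tasks, a norm constraint gives the usual rate $\tilde O(R/\sqrt M)$ until the adaptation time reaches about $n^{2/3}$. After that, inner-task overfitting can expose information stored in the initialization. Once $\tau\ge n$, the parameter-counting bound of Tian et al. has the right worst-case order for $n\le k\le R^2n$, up to the factors and under the conditions of Corollary 1(ii). It remains open whether the factor $n^{o(1)}$ can be removed, and in particular what happens at constant accuracy.

## A Proofs of Results

### A.1 Proof of Theorem 1

In this subsection, suprema range over the whole ball $\|\theta\|\le R$, and $\epsilon_i$ are independent uniform signs.

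Let $\Sigma^s$ and $\Sigma^q$ be the averages of $\phi\phi^\top$ over the support and query sets. Each has trace at most 1. For any $w,w'$,
$$\nabla\mathcal L^s(w')-\nabla\mathcal L^s(w)=H(w'-w),\qquad H=\frac1n\sum_jc_j\phi_j\phi_j^\top,\quad c_j\in[0,1]. \tag{5}$$
Thus $0\preceq H^2\preceq H\preceq\Sigma^s$, and likewise for the query loss. In particular, a gradient step is non-expansive. This remains true when some examples are omitted from the sum.

**Lemma 1.** *Let $x_t$ be the difference of two inner-loop trajectories on the same task, and let $\Pi$ be the orthogonal projection onto the span of the support features. Then*
$$\|x_J\|\le\|x_0\|,\qquad \|x_J-x_0\|\le\min\{\sqrt\tau\,\|x_0\|_{\Sigma^s},\ 2\|\Pi x_0\|\}.$$

*Proof.* By (5), $x_{t+1}=(\mathrm{Id}-\eta H_t)x_t$. These matrices have norm at most 1 and fix $\ker\Pi$, which gives the first and last bounds. Moreover,
$$\|x_{t+1}-x_0\|^2-\|x_t-x_0\|^2\le\eta\,(2x_0^\top H_tx_t-x_t^\top H_tx_t)\le\eta\,x_0^\top H_tx_0\le\eta\|x_0\|_{\Sigma^s}^2 .$$
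Summing over $t$ gives the remaining bound. ∎

Next we bound the query gradient after adaptation, $g_T(\theta)=\|\nabla\mathcal L_T^q(A_T(\theta))\|\le1$.

**Lemma 2.** *For each fixed $\theta$ with $\|\theta\|\le R$,*
$$(\mathbb Eg_T(\theta)^2)^{1/2}\le g_0:=\sqrt{2B/\tau}+4\tau/n+2/\sqrt n .$$

*Proof.* Let $w=A_T(\theta)$. By (5), the norm of the support gradient does not increase along the trajectory. Each step lowers $\mathcal L^s$ by at least $\eta/2$ times the square of that norm. Hence $\mathbb E\|\nabla\mathcal L^s(w)\|^2\le2B/\tau$.

Condition on the class distributions, and let $\bar{\mathcal L}$ be the population loss of the task. The query set is independent of $w$, so $\mathbb E\|\nabla\mathcal L^q(w)-\nabla\bar{\mathcal L}(w)\|^2\le1/n$.

Let $V_j(\cdot)$ be the gradient of the loss of support example $j$, minus its mean over that example's class. Then $V_j$ is 2-Lipschitz and $\nabla\mathcal L^s-\nabla\bar{\mathcal L}=n^{-1}\sum_jV_j$. Let $w^j$ and $w^{jl}$ be the outputs with the indicated examples omitted, keeping the factor $1/n$. By non-expansiveness, each omission moves the output by at most $\tau/n$.

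Both $V_j(w^j)$ and $V_j(w^{jl})$ are centered given all examples other than $j$, and $V_l(w^{jl})$ does not depend on example $j$. For $j\ne l$, it follows that
$$\mathbb E\langle V_j(w^j),V_l(w^l)\rangle=\mathbb E\langle V_j(w^j)-V_j(w^{jl}),\,V_l(w^l)-V_l(w^{jl})\rangle\le(2\tau/n)^2 .$$
Also $\mathbb E\|V_j(w^j)\|^2\le1$ and $\|V_j(w)-V_j(w^j)\|\le2\tau/n$. So $n^{-1}\sum_jV_j(w)$ has $L^2$ norm at most $4\tau/n+1/\sqrt n$. Adding the three estimates proves the lemma. ∎

**Lemma 3.** *Let $\Sigma_1,\dots,\Sigma_M$ be positive semidefinite with trace at most 2. Suppose that functions $U_i$ and $G_i\ge0$ on the ball satisfy*
$$|U_i(\theta')-U_i(\theta)|\le G_i(\theta)\|\theta'-\theta\|_{\Sigma_i}+\|\theta'-\theta\|^2 .$$
*Put $\bar G^2=\sup_\theta M^{-1}\sum_iG_i(\theta)^2$. Then*
$$\mathbb E\sup_\theta\Big|\frac1M\sum_i\epsilon_i(U_i(\theta)-U_i(0))\Big|\le C\varepsilon\bar G .$$

*Proof.* Let $\|x\|_*=\max_i\|x\|_{\Sigma_i}$. Divide the segment from $\theta$ to $\theta'$ into equal pieces, apply the triangle inequality, and let their number tend to infinity. This gives
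$$\Big(\frac1M\sum_i|U_i(\theta')-U_i(\theta)|^2\Big)^{1/2}\le\bar G\,\|\theta'-\theta\|_* .$$

Let $\mathcal N(t)$ be the covering number of the ball at scale $t$ in $\|\cdot\|_*$. The dual Sudakov inequality [20, Section 3.3] states that $\sqrt{\log\mathcal N(t)}\le CR\,\mathbb E\|Z\|_*/t$, where $Z$ is standard Gaussian. The trace bound and Gaussian concentration give $\mathbb E\|Z\|_*\le C\sqrt{\log(eM)}$. Dudley's entropy integral, truncated at $R/\sqrt M$, now bounds the expectation by
$$\frac{C\bar G}{\sqrt M}\Big(R+\int_{R/\sqrt M}^{3R}\frac{R\sqrt{\log(eM)}}t\,dt\Big)\le C\varepsilon\bar G.\qquad∎$$

*Proof of Theorem 1.* The expected deviation at $\theta=0$ is at most $B/\sqrt M$. By symmetrization,
$$\Gamma\le\frac B{\sqrt M}+2\,\mathbb E\sup_\theta\Big|\frac1M\sum_i\epsilon_i(F_{T_i}(\theta)-F_{T_i}(0))\Big|. \tag{6}$$

(a) Let $W$ be whichever of $\tau\Sigma^s$ and $4\Pi$ has the smaller trace. With $x_0=\theta'-\theta$, Lemma 1 gives
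$$|F_T(\theta')-F_T(\theta)|\le\|x_J\|_{\Sigma^q}\le\|x_0\|_{\Sigma^q}+\|x_0\|_W\le\|Q_Tx_0\|,\qquad Q_T=(2\Sigma^q+2W)^{1/2}.$$
Under such a bound, the vector-contraction inequality [19] states that
$$\mathbb E_\epsilon\sup_\theta\sum_i\epsilon_iF_{T_i}(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_i\langle\boldsymbol\epsilon_i,Q_{T_i}\theta\rangle,$$
where the $\boldsymbol\epsilon_i$ are independent vectors of uniform signs. The right side is at most $2R\sqrt{M(1+\min\{\tau,4n\})}$. Removing the absolute value in (6) costs a factor 2, and (a) follows. We used only that the query loss is 1-Lipschitz, so it may be clipped.

(b) Put $\Sigma=\Sigma^s+\Sigma^q$. By (5) and Lemma 1,
$$|g_T(\theta')-g_T(\theta)|\le\|x_J\|_{\Sigma^q}\le\min\{\|x_0\|,\ \sqrt{1+\tau}\,\|x_0\|_\Sigma\}.$$
So Lemma 3 applies to $U_i=g_{T_i}^2$ with $G_i=2\sqrt{1+\tau}\,g_{T_i}$. Let $X^2=\mathbb E\sup_\theta M^{-1}\sum_ig_{T_i}(\theta)^2$. Symmetrization, Lemma 2 and Jensen's inequality give $X^2\le g_0^2+C\varepsilon\sqrt{1+\tau}\,X$. Therefore $X\le g_0+C\varepsilon\sqrt{1+\tau}$.

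Now expand $\mathcal L^q$ to first order at $A_T(\theta)$, and write $x_J=x_0+(x_J-x_0)$. By Lemma 1,
$$|F_T(\theta')-F_T(\theta)|\le\|x_0\|_{\Sigma^q}+g_T(\theta)\sqrt\tau\,\|x_0\|_{\Sigma^s}+\tfrac12\|x_0\|^2 .$$
So Lemma 3 also applies to $U_i=F_{T_i}$ with $G_i=1+\sqrt\tau\,g_{T_i}$. Then (6) gives
$$\Gamma\le B/\sqrt M+C\varepsilon(1+\sqrt\tau X).$$
Finally, $\tau g_0^2\le C(B+\tau^3/n^2)$, because $\tau/n\le1+\tau^3/n^2$. ∎

### A.2 Proof of Theorem 2

Fix a task identity $(a,\xi)$. Let $\mathcal E$ be the event that:

- in both the support and the query set, each type has frequency within $q/\sqrt n$ of $1/4$;
- in both sets, each line is used at most $n/L$ times;
- all noise coordinates drawn in the task are distinct.

The first two conditions fail with probability $O(n^{-2})$ by the Hoeffding and Chernoff bounds, since $n/L\ge q$ and $\log n=o(q)$. The third fails with probability $O(n^{-2})$ by the size of the pool. Hence $\mathbb P(\mathcal E^c)=O(n^{-2})$.

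Let $\pi_1,\pi_2,\pi_3$ be the support frequencies of types 1–3, and let $\pi'$ be the query frequency of type 1. Put $z=1-\delta u$ and $t_1=\lceil Jq^{-11}\rceil\le2Jq^{-11}$.

We first study the *reference run*. It starts at zero and omits the type-4 examples, keeping the factor $1/n$. On $\mathcal E$, the noise coordinates of its type-1 support examples share a common value $\mu$.

**Lemma 4.** *On $\mathcal E$, the reference run satisfies $|v_t|\le(5/2+o(1))\rho$ for all $t$. For $t\ge t_1$, it satisfies*
$$(z_t)_+=o(I),\qquad z_t-v_t-\mu_t\le-\rho/5,\qquad z_t+v_t\le-\rho/5,\qquad z_t-v_t\in[\rho/5,3\rho].$$

*Proof.* Put $a_1=(z-v-\mu)_+$, $a_2=(z+v)_+$ and $a_3=z_+$. While these are at most 2, one step reads
$$v^+=v+\tfrac\eta4(\pi_1a_1-\pi_2a_2),\qquad \mu^+=\mu+\tfrac\eta{4n}a_1,\qquad z^+=z-\tfrac{\eta\delta^2}4\sum_{i=1}^3\pi_ia_i .$$

*The position of $v$.* Let $w=v+\mu/2$ and $y=z-\mu/2\le1$. Put $\tilde\pi_1=\pi_1+1/(2n)$ and
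$$b=\frac{|\tilde\pi_1-\pi_2|}{\tilde\pi_1+\pi_2}=O(q/\sqrt n)=o(\rho).$$
Then
$$w^+=w+\tfrac\eta4\big(\tilde\pi_1(y-w)_+-\pi_2(y+w)_+\big).$$
For fixed $y\le1$, the right side is nondecreasing in $w$. Its bracket is nonpositive at $w=b$ and nonnegative at $w=-b$. By induction, $|w|\le b$ at all times. Consequently $a_i\le(z+b)_+\le2$, and the recursion remains valid.

*The decay of $z$.* The bound on $a_i$ gives $z^+\ge z-(z+b)_+$, so $z\ge-b$ throughout. Since $\pi_3\ge1/5$, we also have $z_t\le\exp(-\eta t\delta^2/20)$. By (4), this is at most $e^{-q/20}=o(I)$ for $t\ge t_1$.

*The size of $\mu$.* The recursion gives $\mu^+-\mu\le(\rho/\pi_1)(z-z^+)$. Thus $\mu\le(1+b)\rho/\pi_1\le5\rho$, and $|v|\le5\rho/2+b$.

Whenever $z\ge1/2$, each $a_i$ equals $(1+o(1))z$. Then $\sum_i\pi_ia_i\le a_1$, so $\mu^+-\mu\ge\rho(z-z^+)$. Since $z$ falls from 1 to below $1/2$ by time $t_1$, we obtain $\mu_t\ge\rho/2$ for $t\ge t_1$.

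At those times $z_t=o(\rho)$, $v_t=-\mu_t/2+o(\rho)$ and $\mu_t\in[\rho/2,5\rho]$. The claims follow. ∎

From now on a superscript $0$ marks the reference run. Put $\zeta=z_J^0-v_J^0$. On $\mathcal E$, it depends only on the type frequencies and lies in $[\rho/5,3\rho]$.

In the full run $(\theta_t)$, the type-4 examples add $\eta P_t$ to $v$ at step $t$, where
$$P_t=\frac1n\sum_{\text{type 4}}\lambda\xi\nu\beta_j\,h'\big(\lambda(j-s_\Lambda(\theta_t)-\xi\nu\beta_jv_t)\big).$$
Call a block *light* for $\theta$ if the squared norm of $\theta$ on it is at most $q^{12}R^2/m$. All blocks are light for $\theta_\sigma$ and for $0$.

**Lemma 5.** *Suppose that $\theta$ vanishes on the pool and that the block of $a$ is light. On $\mathcal E$, we have $|\tau P_0|\le32\rho/q$ and*
$$F_T(\theta)=\frac{\pi'}8(\zeta-\tau P_0)^2+o(\rho I).$$

*Proof.* Since the lines of $a$ are disjoint,
$$\frac1L\sum_\Lambda s_\Lambda(\theta)^2\le\frac{q\cdot q^{12}R^2}{mL\alpha^2}\le q^{16}.$$
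Hence the numbers $Y_\Lambda=q^2+1+|s_\Lambda(\theta)|$ have root mean square at most $2q^8$. Each $s_\Lambda(\theta_t)$ is nondecreasing in $t$, because $h'\ge0$.

*The two runs stay close.* Suppose that $|v_{t'}|\le3\rho$ for all $t'\le t$. At those times $|\nu\beta_jv_{t'}|\le12q^{-3}\le1$, so the argument of $h$ in a type-4 example is at most $\lambda Y_\Lambda$. Each line is used at most $n/L$ times, so (4) gives
$$\tau|P_{t'}|\le4\tau\lambda^2\nu\cdot2q^8=32q^{10}I=32\rho/q. \tag{7}$$
On the pool, a full step is a reference step followed by the addition of $\eta P_{t'}e_v$. The reference step is non-expansive. At time $t+1$, the pool parts of the two runs therefore differ in norm by at most
$$\sum_{t'\le t}\eta|P_{t'}|\le32\rho/q. \tag{8}$$
Lemma 4 then gives $|v_{t+1}|\le3\rho$. By induction, these bounds hold throughout the run.

*The term $P_t$ is nearly constant.* By (4),
$$0\le s_\Lambda(\theta_t)-s_\Lambda(\theta)\le\frac{\tau q\lambda^2}{L\alpha^2}Y_\Lambda\le4q^{-26}Y_\Lambda .$$
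As $h'$ is 1-Lipschitz,
$$\tau|P_t-P_0|\le16q^2I\,(8q^{-18}+12q^{-3})=o(I). \tag{9}$$

*The final position.* By (7), $\sum_{t<t_1}\eta|P_t|\le64I/q=o(I)$. By Lemma 4 and (8), the support examples of types 1 and 2 have zero gradient in both runs from time $t_1$ on. After that time, $v_t^0$ is constant and $v_{t+1}=v_t+\eta P_t$. With (9), this gives
$$v_J=v_J^0+\tau P_0+o(I).$$
Also $|z_J-z_J^0|\le32\delta\rho/q=o(I)$, by (4) and (8).

*The query loss.* A type-1 query example has weight zero on its noise coordinate. Its loss is
$$\tfrac18(z_J-v_J)^2=\tfrac18(\zeta-\tau P_0)^2+o(\rho I).$$
Type 2 has zero loss, and type 3 has loss $o(I^2)$. Type 4 contributes at most
$$\frac1L\sum_\Lambda\frac{\lambda^2Y_\Lambda^2}2\le\frac{8q^{10}\rho^2}\tau=o(\rho I).\qquad∎$$

Let $\bar F_{a,\xi}(\theta)$ be the expectation of $F_T(\theta)$ given the identity $(a,\xi)$. Define
$$\bar F=\mathbb E\Big[\frac{\pi'\zeta^2}8\mathbf 1_{\mathcal E}\Big],\qquad \Delta=I\,\mathbb E\Big[\frac{\pi'\zeta}4\mathbf 1_{\mathcal E}\Big].$$
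Neither depends on $(a,\xi)$. The quantity $\Delta$ is of order $\rho I=\gamma^2q^{-35}$. In particular, $\bar F=O(q^{11}\Delta)$ and $n^{-3/2}=o(\Delta)$.

**Lemma 6.** *For all $\sigma$, $a$ and $\xi$,*
$$\bar F_{a,\xi}(\theta_\sigma)=\bar F-\Delta\,\xi\sigma_a+o(\Delta). \tag{10}$$
*If $\|\theta\|\le R$ and the block of $a$ is light for $\theta$, then*
$$\tfrac12\big(\bar F_{a,+1}(\theta)+\bar F_{a,-1}(\theta)\big)\ge\bar F-o(\Delta). \tag{11}$$

*Proof.* At $\theta_\sigma$, the variable $\tau P_0$ is an average of $n$ independent terms bounded by $16q^4I$. By (3) and (4), their mean is $\xi\sigma_aI$. Hence $\mathbb E|\tau P_0-\xi\sigma_aI|=o(I)$. Since $I=o(\rho)$, Lemma 5 gives (10), apart from the contribution of $\mathcal E^c$.

To bound that contribution, let $\theta$ be $\theta_\sigma$ or $0$, and put $\theta^*=\theta+e_u/\delta$. At $\theta^*$, types 1–3 have zero loss and type 4 has loss at most $\lambda^2q^4/2$. Gradient descent on a convex 1-smooth function with $\eta\le1$ satisfies
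$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2+2\eta\big(\mathcal L^s(\theta^*)-\mathcal L^s(\theta_{t+1})\big).$$
Thus $\|\theta_J-\theta^*\|^2\le n\rho+\tau\lambda^2q^4\le n$. For every draw of the task, it follows that
$$F_T(\theta_\sigma)\le2\sqrt n,\qquad F_T(0)\le2\sqrt n. \tag{12}$$
So $\mathcal E^c$ contributes $O(n^{-3/2})=o(\Delta)$, which proves (10).

For (11), note that $F_T$ is 1-Lipschitz and depends on at most $2n+2$ pool coordinates, each uniformly distributed. Setting $\theta$ to zero on the pool therefore changes $\bar F_{a,\xi}(\theta)$ by at most
$$R\sqrt{(2n+2)/(R^2n^4)}=o(\Delta).$$
After this change, use the same random draws for $\xi=+1$ and $\xi=-1$. Since $v_0=0$, the two values of $P_0$ are opposite. The average of $(\zeta-\tau P_0)^2$ over the two signs is then at least $\zeta^2$. Apply Lemma 5 on $\mathcal E$, and use $F_T\ge0$ elsewhere. ∎

*Proof of Theorem 2.* All our task distributions draw $a$ uniformly from $\mathcal A$.

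We first check (1). Let $\|\theta\|\le R$. A uniform pool coordinate of $\theta$ has expected absolute value at most $n^{-2}$. Averaging over blocks and lines gives $\mathbb Es_\Lambda(\theta)^2\le q^4$. Hence
$$\mathbb E\mathcal L^s_T(\theta)\le\tfrac12+3n^{-2}+\lambda q^2\le1.$$
Lemma 5 and (12) give $\mathbb EF_T(0)^2=o(1)$. So (1) holds with $B=1$.

(a) Draw $\xi$ uniformly and independently of $a$, and let $(a_i,\xi_i)$ be the identities of the training tasks. Restrict the supremum to the points $\theta_\sigma$. Jensen's inequality, conditionally on the identities, and (10) give
$$\Gamma\ge\frac\Delta M\sum_{a\in\mathcal A}\mathbb E|Z_a|-\mathrm{Err},\qquad Z_a=\sum_{i:\,a_i=a}\xi_i .$$
Here $\mathrm{Err}$ is the expected largest deviation between the empirical and true means of the remainders in (10). These are $2^{d_0}$ functions of $(a,\xi)$, uniformly bounded by $o(\Delta)$. Hoeffding's inequality and a union bound give
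$$\mathrm{Err}=o(\Delta)\min\{1,\sqrt{d_0/M}\}.$$

With $x=M/d_0$, we have $\mathbb EZ_a^2=x$ and $\mathbb EZ_a^4\le x+3x^2$. By Hölder's inequality,
$$\mathbb E|Z_a|\ge\frac{(\mathbb EZ_a^2)^{3/2}}{(\mathbb EZ_a^4)^{1/2}}\ge\frac x{\sqrt{1+3x}}.$$
Therefore $\Gamma\ge(1/2-o(1))\,\Delta\min\{1,\sqrt{d_0/M}\}$. The claim follows from (2), from $q\le2\omega_n$, and from the order $\gamma^2q^{-35}$ of $\Delta$.

(b) For each $\sigma$, consider the task distribution with $\xi=\sigma_a$. By (10), $\mathcal R(\theta_\sigma)=\bar F-\Delta+o(\Delta)$.

Now draw $\sigma$ uniformly, and condition on the training tasks and on $\hat\theta$. For each index $a$ absent from the training tasks, $\sigma_a$ is still a uniform sign. By (2) and the bound on $M$, at most a fraction $q^{-12}$ of the indices occur in training. Since $\|\hat\theta\|\le R$, at most a fraction $q^{-12}$ lie in blocks that are not light. Applying (11) to the remaining indices gives
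$$\mathbb E\mathcal R(\hat\theta)\ge(1-2q^{-12})(\bar F-o(\Delta))=\bar F-o(\Delta),$$
where we used $\bar F=O(q^{11}\Delta)$. Hence some $\sigma$ gives expected excess risk at least $\Delta/2\ge\omega_n^{-40}\gamma^2$.

Clipping the query loss affects neither part. In Lemma 5 the query losses of types 1–3 are below 1. Elsewhere we used only upper bounds on the query loss, its nonnegativity and its Lipschitz constant. ∎

### A.3 Proof of Corollary 1

*Proof.* (i) For $\tau\ge n$, the upper bound is Theorem 1(a). For $\tau\le n$, use Theorem 1(b). Since $R/\sqrt M\le n^{-2/3}$ and $\tau n^{-2/3}\le\sqrt{1+\tau^3/n^2}$, its last term exceeds its middle term by at most a constant times a power of $\log M$.

For $\tau\ge n^{2/3}$, apply Theorem 2(a) with sparsity level $\lceil R^2n/\gamma\rceil$. The resulting initializations belong to the dense class. As $d=R^2n/\gamma\le M$, the lower bound is $\omega_n^{-40}R\sqrt{n\gamma^3/M}$, and $n\gamma^3=\min\{n,\tau^3/n^2\}$.

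(ii) The lower bound is Theorem 2(a) with $\gamma=1$. For the upper bound, clipping gives $\Gamma\le1$, and Theorem 1(a) gives $\Gamma\le CR\sqrt{n/M}$.

The remaining estimate is the covering argument of [3], which applies for every $J$ because $F_T$ is 1-Lipschitz with values in $[0,1]$. The set $\Theta_{k,R}$ has an $M^{-1/2}$-net of size at most $(3pR\sqrt M)^k$, and $R\le p$. Hoeffding's inequality and a union bound over this net give $\Gamma\le C\sqrt{k\log(pM)/M}$. ∎
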